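# UNDECIDABILITY OF THE HARTMAN–STAMPACCHIA PROPERTY FOR GENERALIZED POLYNOMIAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nghi, Tam and Tuan-Anh proved that the generalized polynomial variational inequality GPVI$(F,G,K)$ is solvable on every nonempty compact convex set $K$ if all Z-eigenvalues of the leading tensor of $G$ are positive. We show that this theorem cannot be completed to a verifiable necessary and sufficient condition on $(F,G)$. If the Z-eigenvalues are only assumed to be nonzero, solvability on all such $K$ is $\Pi^0_1$-complete, hence undecidable, in each dimension $n\ge 10$. This holds for one fixed affine map $F$ and homogeneous gradient maps $G$ of unbounded degree. With no assumption on the leading tensor, the property is $\Pi^1_1$-complete in every sufficiently large fixed dimension, already for $\deg F\le 20$ and $\deg G\le 15$. In that setting we also construct a problem that is solvable on every nonempty semialgebraic compact convex set, but not on every nonempty compact convex set.

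**Key words:** *generalized polynomial variational inequality, Hartman–Stampacchia theorem, Z-eigenvalue, regular condition, undecidability*

**Mathematics Subject Classification:** *90C33, 15A69, 03D35, 14P10*

## 1 Introduction

The existence theory of variational inequalities starts from the theorem of Hartman and Stampacchia [7]: a variational inequality with a continuous map has a solution on every nonempty compact convex subset of $\mathbb R^n$. Many results for unbounded sets are deduced from it by truncation, so one would like to know exactly when it extends to more general models.

Given polynomial maps $F,G:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $K\subset\mathbb R^n$, the *generalized polynomial variational inequality* GPVI$(F,G,K)$ asks for $x\in\mathbb R^n$ with
$$G(x)\in K\quad\text{and}\quad\langle F(x),y-G(x)\rangle\ge0\quad\forall y\in K .$$
The choice $G=I$ gives the polynomial variational inequality [8], and a cone $K$ gives a complementarity problem (see [6]). For general $G$, compactness of $K$ does not guarantee a solution.

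Pang and Yao [20] obtained existence results for injective $G$, and Wang, Huang and Xu [24] studied existence and uniqueness for polynomial data. Nghi, Tam and Tuan-Anh [18] removed injectivity. Their Theorem 3.4 gives solutions under a regular condition, together with positive definiteness of the tensor of higher order when the degrees of $F$ and $G$ differ. Their Theorem 3.11 gives solutions on all compact convex sets when the Z-eigenvalues of the leading tensor of $G$ are positive. Further sufficient conditions appear in [17, 25].

It is natural to ask whether such conditions can be weakened until they become necessary. For linear variational inequalities in Hilbert space this is possible: Ernst and Théra [4] characterized the operators for which there is a solution on every nonempty bounded closed convex set. For polynomial data and one given semialgebraic set $K$, solvability is decidable by Tarski's theorem, and [19] gives a numerical method when $G=I$. The complexity of computing solutions and of testing the Minty condition is studied in [11] and [1], respectively. We know of no earlier undecidability result for solvability on all compact convex sets.

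In this paper we determine the exact logical complexity of that property. It is $\Pi^0_1$-complete for $n\ge10$ when the leading tensor of $G$ has no zero Z-eigenvalue (Theorem 3.3). Our examples satisfy every assumption of [18, Theorem 3.4(iii)] except positive definiteness. Hence any sufficient condition that can be confirmed by a finite computation misses some regular pairs that have the property. With no assumption on the leading tensor, the property is $\Pi^1_1$-complete in large fixed dimension and bounded degree (Theorem 3.9), so no formula of first-order arithmetic describes it.

The first proof builds on the construction behind Novikov's theorem on the unrecognizability of spheres (see [23, Section 10] and [16]). The main work is to turn a trivial cobordism into a convex set, using a tensor whose order is computed before the cobordism is known to be trivial. The second proof uses the neighborliness of moment embeddings (see [10]). A related device is Monniaux's encoding of computations by vertices of convex sets, which he used to prove that the existence of polyhedral program invariants is undecidable [14, 15].

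Section 2 collects the results that we use. Subsection 3.1 defines the Hartman–Stampacchia property, Subsection 3.2 treats regular problems, and Subsection 3.3 treats arbitrary leading tensors.

## 2 Preliminaries

We follow the notation of [18]. The maps $F$ and $G$ have degrees $m-1$ and $l-1$, with leading terms $F^\infty(x)=\mathcal A^{(m)}x^{m-1}$ and $G^\infty(x)=\mathcal B^{(l)}x^{l-1}$. The set of Z-eigenvalues of $\mathcal B^{(l)}$ is
$$\Lambda(\mathcal B^{(l)})=\{\lambda\in\mathbb R:\ \mathcal B^{(l)}x^{l-1}=\lambda x\text{ for some }x\text{ with }\|x\|=1\}.$$
The solution set is denoted by $\mathrm{SOL}(F,G,K)$. Thus $x\in\mathrm{SOL}(F,G,K)$ means that $G(x)\in K$ and that $-F(x)$ lies in the normal cone $\mathcal N_K(G(x))$.

Let $K^\infty$ be the recession cone of $K$. Put $\delta_{p,q}=1$ for $p\ge q$ and $\delta_{p,q}=0$ otherwise. The problem is *regular* [18, Definition 3.1] if
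$$\mathrm{SOL}(F^\infty+\delta_{l,m}\rho I,\ G^\infty+\delta_{m,l}\rho I,\ K^\infty)=\{0\}\quad\forall\rho\ge0 .$$

A set of natural numbers is $\Pi^0_1$ if its complement is recursively enumerable. It is $\Pi^1_1$ if it is defined by an arithmetical formula preceded by a universal quantifier over sequences of natural numbers. Completeness refers to computable many-one reductions. The set of indices of nonhalting Turing machines is $\Pi^0_1$-complete. A $\Pi^0_1$-complete set is not recursively enumerable, and a $\Pi^1_1$-complete set is not arithmetical, or even hyperarithmetical [22]. Polynomial maps with rational coefficients are called *rational* here and are coded by natural numbers.

**Proposition 2.1** (see [2])**.** *First-order sentences about the ordered field $\mathbb R$ with rational coefficients are decidable. A triangulation of a compact semialgebraic set defined over $\mathbb Q$ can be computed.*

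**Proposition 2.2** (Adian, Rabin, Novikov)**.** *From $e\in\mathbb N$ one can compute a finite presentation of a group $\pi_e$ with $H_1(\pi_e;\mathbb Z)=H_2(\pi_e;\mathbb Z)=0$, such that $\pi_e$ is trivial if and only if the $e$-th Turing machine halts.*

Indeed, the Adian–Rabin construction gives a group that is trivial exactly when the machine halts. If its abelianization is nontrivial, replace it by $A_5$. Then pass to the universal central extension [3, Proposition 1.3 and Corollary 3.6].

**Proposition 2.3** (Smale; see [13, Theorem 9.1])**.** *Let $W$ be a compact smooth cobordism of dimension at least $6$ between $W_0$ and $W_1$. If $W,W_0,W_1$ are simply connected and $H_*(W,W_0)=0$, then $W$ is diffeomorphic to $W_0\times[0,1]$.*

**Proposition 2.4** (Kleene; see [22, Chapter 16])**.** *There is a uniformly computable sequence of trees $T_e$ of finite sequences of natural numbers such that $\{e: T_e\text{ has no infinite path}\}$ is $\Pi^1_1$-complete. For some $e$, the tree $T_e$ has an infinite path but no hyperarithmetical one.*

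**Proposition 2.5** (Davis, Putnam, Robinson, Matiyasevich; see [12])**.** *Every recursively enumerable relation $R(a)$ on natural numbers is equivalent to the solvability of $P(a,c_1,\dots,c_\nu)=0$ in positive integers $c_1,\dots,c_\nu$, for some integer polynomial $P$.*

## 3 Main undecidability results

### 3.1 The Hartman–Stampacchia property

**Definition 3.1.** The pair $(F,G)$ has the *Hartman–Stampacchia property* (*HS property*) if $\mathrm{SOL}(F,G,K)\neq\emptyset$ for every nonempty compact convex set $K\subset\mathbb R^n$.

**Remark 3.2.** If $K$ is compact and $m<l$, then $K^\infty=\{0\}$, and regularity means exactly that $0\notin\Lambda(\mathcal B^{(l)})$.

For even $l$, the condition $0\notin\Lambda(\mathcal B^{(l)})$ implies the HS property by a standard degree argument (compare [6, 20]). Let $P_K$ be the metric projection. The solutions are the zeros of $G-P_K\circ(G-F)$. This map differs from the odd map $G^\infty$ by $O(\|x\|^{l-2})$ at infinity, so Borsuk's theorem applies. Among tensors with no zero Z-eigenvalue, only odd orders are therefore in question.

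### 3.2 Undecidability under the regular condition

Put $N=n-2$. Write points of $\mathbb R^n$ as $(x,\zeta)\in\mathbb R^N\times\mathbb C$, and fix the affine map
$$F_0(x,\zeta)=(x,1,0).$$

**Theorem 3.3.** *Let $n\ge10$.*

(i) *From $e\in\mathbb N$ one can compute a rational symmetric $n$-dimensional tensor $\mathcal B_e$ of odd order $l_e\ge3$, with $0\notin\Lambda(\mathcal B_e)$, such that for $G_e(y)=\mathcal B_ey^{l_e-1}$ the pair $(F_0,G_e)$ has the HS property if and only if the $e$-th Turing machine does not halt.*

(ii) *The set of rational pairs $(F,G)$ on $\mathbb R^n$ that satisfy $0\notin\Lambda(\mathcal B^{(l)})$ and have the HS property is $\Pi^0_1$-complete.*

We first describe the tensors. Let $\mathbb S$ be the unit sphere of $\mathbb R^N$, and let $\nabla_{\mathbb S}$ denote the gradient on $\mathbb S$. Let $p$ be a form of odd degree such that $0$ is a regular value of $p|_{\mathbb S}$, and put
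$$\Omega=\{\theta\in\mathbb S:p(\theta)>0\}.$$
For odd $d\ge\max\{3,\deg p\}$, define
$$f(x)=-\|x\|^{d-\deg p}\,p(x),\qquad G_{p,d}(x,\zeta)=\big(\nabla f(x),\ \bar\zeta^{\,d-1}\big).$$
The map $G_{p,d}$ is the gradient of the form $f(x)+\operatorname{Re}(\zeta^d)/d$, so it is given by a symmetric tensor of order $d$. On $\mathbb S$ we have $\nabla f(\theta)=-d\,p(\theta)\theta-\nabla_{\mathbb S}p(\theta)\ne0$. Hence $0$ is not a Z-eigenvalue of this tensor.

For a nonempty compact convex set $K\subset\mathbb R^N\times\mathbb R^2$, let
$$\varphi_K(x)=\max\{-\langle x,u\rangle-\tau_1:\ (u,\tau_1,\tau_2)\in K\}.$$
This function is convex and Lipschitz, and $\partial\varphi_K(x)$ consists of the vectors $-u$ that come from maximizers. A point $(x,\zeta)$ solves GPVI$(F_0,G_{p,d},K)$ exactly when $G_{p,d}(x,\zeta)$ is a maximizer. Since $\zeta\mapsto\bar\zeta^{\,d-1}$ is onto,
$$\mathrm{SOL}(F_0,G_{p,d},K)\ne\emptyset\iff 0\in\nabla f(x)+\partial\varphi_K(x)\ \text{ for some }x .\tag{3.1}$$

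**Lemma 3.4.** *If $N\ge2$ and $\Omega$ is not contractible, then $(F_0,G_{p,d})$ has the HS property.*

*Proof.* Let $\varphi$ be a smooth Lipschitz function, and suppose that $f+\varphi$ has no critical point. Choose a smooth compactly supported function $\chi$ equal to $1$ on the unit ball, and put $\Phi(x)=f(x)+\chi(x/R)\varphi(x)$. The gradient of the second term is bounded uniformly in $R\ge1$, while $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$. Thus, for large $R$, $\|\nabla\Phi\|$ is bounded below by a positive constant.

The flow of $\nabla\Phi/\|\nabla\Phi\|^2$ is then complete, so $\mathbb R^N\cong\Phi^{-1}(a)\times\mathbb R$ for every $a$. For sufficiently negative $a$ we have $\Phi^{-1}(a)=f^{-1}(a)$, and radial projection maps this set homeomorphically onto $\Omega$. So $\Omega$ is contractible, a contradiction.

Now mollify $\varphi_K$ to obtain smooth convex functions $\varphi_i$ that converge uniformly to $\varphi_K$ and have a common Lipschitz constant. Each $f+\varphi_i$ has a critical point $x^i$. The sequence $\{\nabla f(x^i)\}$ is bounded, hence so is $\{x^i\}$. Passing to the limit along a subsequence in
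$$\varphi_i(y)\ge\varphi_i(x^i)-\langle\nabla f(x^i),y-x^i\rangle$$
gives a point $x$ with $-\nabla f(x)\in\partial\varphi_K(x)$. Now apply (3.1). □

Call $p$ *admissible* if, in addition, it is rational and $p|_{\mathbb S}$ has a unique maximum point $\theta_*$, which is nondegenerate. In the next lemma, $d$ is computed without knowing whether the topological assumption holds.

**Lemma 3.5.** *Let $N\ge8$. From an admissible form $p$ one can compute an odd number $d\ge\max\{3,\deg p\}$ with the following property: if $\overline\Omega$ is contractible and $\partial\Omega$ is simply connected, then $(F_0,G_{p,d})$ does not have the HS property.*

*Proof.* *Step 1: the choice of $d$.* Let $M=p(\theta_*)>0$. Choose rational numbers as follows.

- Take $0<a_0<a<b<b_0<M$ such that all critical points of $p|_\Omega$ other than $\theta_*$ have values in $(a,b)$.
- Take $\kappa\in(0,1)$ such that, on the cap $\Delta=\{\theta\in\mathbb S:\langle\theta,\theta_*\rangle\ge\kappa\}$, we have $p>b_0$, and $\langle\nabla_{\mathbb S}p(\theta),\theta_*\rangle>0$ for $\theta\neq\theta_*$. This is possible by nondegeneracy.
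- Take $\varepsilon>0$, $c$, and $0<r_0<1<r_1$ such that
$$(\kappa+\varepsilon)r_1<c<(1-2\varepsilon)r_0 .\tag{3.2}$$
- Take $\gamma\in(0,\varepsilon)$ such that every segment $[-\varepsilon\theta_*,\theta]$ with $\theta\in\mathbb S\setminus\Delta$ has distance at least $2\gamma$ from $0$. This is possible because such a segment contains $0$ only for $\theta=\theta_*$.

All these requirements are first-order, so the numbers can be found by search and Proposition 2.1.

Let $\chi$ be a $C^2$ piecewise polynomial function with rational data that vanishes outside $(a_0,b_0)$, increases on $[a_0,a]$, equals $1$ on $[a,b]$, and decreases on $[b,b_0]$. Put
$$\sigma(t)=t+\chi(t)\Big(\frac{a+b}{2}-t\Big),\qquad t>0.$$
Then $\sigma>0$ and $\sigma'\ge0$. Moreover, $\sigma$ is constant on $[a,b]$, and $\sigma(t)=t$ outside $(a_0,b_0)$. Let $\beta_0=p/\sigma(p)$ on $\Omega$ and $\beta_0=1$ on $\mathbb S\setminus\Omega$. This is a positive semialgebraic $C^2$ function.

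For a positive $C^2$ function $\beta$ on $\mathbb S$, write $h_\beta(r\theta)=r\beta(\theta)^{1/d}$. Consider the conditions
$$\nabla^2h_\beta(\theta)\text{ is positive definite on }\theta^\perp\ \text{ and }\ \|\nabla h_\beta(\theta)-\theta\|<\gamma\quad\forall\theta\in\mathbb S,\tag{3.3}$$
$$\|\nabla f(x)\|<\gamma\ \text{ for }\|x\|\le r_0,\qquad dMr_1^{d-1}>1 .\tag{3.4}$$
As $d\to\infty$, we have $\beta_0^{1/d}\to1$ in $C^2(\mathbb S)$. Also $\|\nabla f(r\theta)\|\le r^{d-1}(dM+\max\|\nabla_{\mathbb S}p\|)$. Hence (3.3) for $\beta=\beta_0$ and (3.4) hold for all large $d$. They are decidable for each $d$. Let $d$ be the least odd number $\ge\max\{3,\deg p\}$ that satisfies them.

*Step 2: removing critical points on the sphere.* Assume now that $\overline\Omega$ is contractible and $\partial\Omega$ is simply connected. In $\mathbb S$, the set $\{p\ge b\}$ is a closed ball, and $\{0\le p\le a\}$ is a collar of $\partial\Omega$. By van Kampen's theorem and excision, $W=\{a\le p\le b\}$ satisfies the assumptions of Proposition 2.3 with $W_0=\{p=b\}$. So $W$ is a product. By uniqueness of collars, there is a smooth function $v:W\to[a,b]$ with no critical point that equals $p$ near $\partial W$. Extend $v$ by $p$ to $\Omega$.

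For $0<\eta<1$, let
$$\psi=(1-\eta)\sigma(p)+\eta v .$$
On $W$ we have $\nabla_{\mathbb S}\psi=\eta\nabla_{\mathbb S}v\ne0$. On $\Omega\setminus W$, the gradient of $\psi$ is a positive multiple of that of $p$. Thus $\theta_*$ is the only critical point of $\psi$.

Put $\beta=p/\psi$ on $\Omega$ and $\beta=1$ elsewhere. Then $\beta=1$ wherever $p\notin(a_0,b_0)$, and $\beta\to\beta_0$ in $C^2$ as $\eta\to0$. Fix $\eta$ so small that $\beta$ satisfies (3.3). The number $\eta$ need not be computable.

*Step 3: the set $K$.* Write $\kappa=\cos\alpha$ with $0<\alpha<\pi/2$. Put $s=\langle x,\theta_*\rangle$, $x'=x-s\theta_*$ and $\Gamma=\mathbb R_+\Delta$. Define
$$h(x)=\begin{cases}s\cos\alpha+\|x'\|\sin\alpha,&x\in\Gamma,\\ h_\beta(x),&x\notin\Gamma.\end{cases}$$
Since $\beta=1$ near $\Delta$, the function $h$ agrees near $\Gamma\setminus\{0\}$ with the support function of $\{u:\|u\|\le1,\ \langle u,\theta_*\rangle\le\kappa\}$. Outside $\Gamma$ it is locally convex by (3.3) and homogeneity. Hence $h$ is convex on every line that misses $0$, and so it is convex by continuity. Being positively homogeneous, $h$ is the support function of a compact convex set $C$. Let
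$$K=\operatorname{conv}\Big(\big((-C)\times\{(0,0)\}\big)\cup\{(\varepsilon\theta_*,-c,0)\}\Big).$$
Then $\varphi_K(x)=\max\{h(x),\,c-\varepsilon s\}$.

*Step 4: there is no solution.* Let $x\in\mathbb R^N$ and $\xi\in\partial\varphi_K(x)$. We show that $\nabla f(x)+\xi\ne0$.

*Case 1: $x=s\theta_*$ with $s\ge0$.* Here $\langle\nabla f(x),\theta_*\rangle=-dMs^{d-1}\le0$. If $s\le r_1$, then $\kappa s<c-\varepsilon s$ by (3.2), so $\xi=-\varepsilon\theta_*$. If $s>r_1$, then $\langle\xi,\theta_*\rangle\le\kappa<1<dMs^{d-1}$. In both situations $\langle\nabla f(x)+\xi,\theta_*\rangle<0$.

*Case 2: $x\in\Gamma$ and $x'\ne0$.* Let $\omega\in(0,\alpha]$ be the angle between $x$ and $\theta_*$, and put
$$X=\cos\omega\,\frac{x'}{\|x'\|}-\sin\omega\,\theta_* .$$
This is the unit tangent vector at $x/\|x\|$ that points away from $\theta_*$. The choice of $\kappa$ gives $\langle\nabla f(x),X\rangle>0$. The function $h$ is differentiable at $x$, and
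$$\langle\nabla h(x),X\rangle=\sin(\alpha-\omega)\ge0,\qquad\langle-\varepsilon\theta_*,X\rangle=\varepsilon\sin\omega>0 .$$
Since $\xi\in[-\varepsilon\theta_*,\nabla h(x)]$, we get $\langle\nabla f(x)+\xi,X\rangle>0$.

*Case 3: $x=r\theta\notin\Gamma$ with $r\le r_0$.* We have $\xi\in[-\varepsilon\theta_*,\nabla h_\beta(\theta)]$. The choice of $\gamma$, (3.3) and (3.4) give $\|\xi\|>\gamma>\|\nabla f(x)\|$.

*Case 4: $x=r\theta\notin\Gamma$ with $r>r_0$.* By Euler's identity, (3.3) and (3.2),
$$h(x)>(1-\varepsilon)r>c+\varepsilon r\ge c-\varepsilon s .$$
So near $x$ the function $f+\varphi_K$ equals $-r^dp(\theta)+r\beta(\theta)^{1/d}$. At a critical point we would have
$$d\,r^{d-1}p=\beta^{1/d},\qquad r^{d-1}\nabla_{\mathbb S}p=\beta^{1/d}\,\frac{\nabla_{\mathbb S}\beta}{d\,\beta}.$$
The first equation gives $\theta\in\Omega$. Together they give $\nabla_{\mathbb S}p/p=\nabla_{\mathbb S}\beta/\beta$, so $\theta$ is a critical point of $\psi=p/\beta$. This is impossible because $\theta\ne\theta_*$.

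By (3.1), $\mathrm{SOL}(F_0,G_{p,d},K)=\emptyset$. □

**Lemma 3.6.** *Let $N\ge8$. From a finite presentation of a group $\pi$ with $H_1(\pi;\mathbb Z)=H_2(\pi;\mathbb Z)=0$, one can compute an admissible form $p$ such that $\overline\Omega$ is acyclic, $\partial\Omega$ is connected, $\pi_1(\overline\Omega)\cong\pi$, and $\pi_1(\partial\Omega)\cong\pi*\pi$.*

*Proof.* We first prove that such a form exists. The second homology group of the presentation complex is free. By Hopf's theorem it consists of spherical classes, since $H_2(\pi)=0$. Attaching $3$-cells along a basis gives a finite acyclic complex with fundamental group $\pi$. Replace it by a homotopy equivalent simplicial complex $Y$ of dimension at most $3$.

Since $\dim\mathbb S\ge7$, we can embed $Y$ in the open upper hemisphere. Let $U$ be a smooth regular neighborhood of $Y$ there [9], and let $U'=\mathbb S\setminus\operatorname{int}U$. The codimension of $Y$ is at least $4$, and $U\setminus Y$ is homotopy equivalent to $\partial U$. By general position, $\partial U$ is connected, $\pi_1(\partial U)\cong\pi$, and $U'$ is simply connected. By Alexander duality, $U'$ is acyclic.

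Join $U$ to the equator by a thin tube in the upper hemisphere, and let $U^+$ be the union of $U$ and the tube. Add $U^+$ to the lower hemisphere, remove $-U^+$, take the closure, and round the corners symmetrically. The resulting domain $V$ satisfies
$$V\cup(-V)=\mathbb S,\qquad V\cap(-V)=\partial V .$$
The union of $-U^+$ and the upper hemisphere is $-U$ with a ball attached by a tube, so it is isotopic to $-U$. Hence $V$ is a boundary connected sum of $U$ and a copy of $U'$, and $\partial V$ is a connected sum of two copies of $\partial U$. So $V$ has the topological properties required of $\overline\Omega$.

Take a smooth function on $\mathbb S$ that is positive in $\operatorname{int}V$, negative outside $V$, and has $0$ as a regular value. Its odd part has the same properties. Adding a bump function at a maximum point and subtracting the antipodal bump, we make the maximum unique and nondegenerate. Approximate the result in $C^2$ by an odd rational polynomial, and homogenize with powers of $\|x\|^2$. A close approximation gives an admissible $p$ with $\overline\Omega$ isotopic to $V$.

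It remains to find such a form. By Proposition 2.1, admissibility, acyclicity and connectedness are decidable, and presentations of the two fundamental groups are computable. An isomorphism of finitely presented groups is certified by a finite sequence of Tietze transformations. A search through all forms and all such certificates therefore terminates. □

*Proof of Theorem 3.3.* (i) Apply Lemma 3.6 to the group $\pi_e$ of Proposition 2.2, compute $d$ by Lemma 3.5, and put $G_e=G_{p,d}$. If the machine does not halt, then $\pi_1(\Omega)\ne1$, and the HS property holds by Lemma 3.4. If it halts, then $\overline\Omega$ is acyclic and simply connected, hence contractible, and $\partial\Omega$ is simply connected. The HS property then fails by Lemma 3.5.

(ii) Hardness follows from (i). For the upper bound, the condition $0\notin\Lambda(\mathcal B^{(l)})$ is decidable, and it implies that $\|G(x)\|\to\infty$ as $\|x\|\to\infty$. Suppose that it holds and that the problem is solvable on all polytopes with rational vertices. Given $K$, take such polytopes $K_i\to K$ in the Hausdorff metric, with solutions $x^i$. The sequence $\{x^i\}$ is bounded, and each of its cluster points lies in $\mathrm{SOL}(F,G,K)$. Thus the HS property fails exactly when it fails on a rational polytope. By Proposition 2.1, this is a recursively enumerable condition. □

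The following example shows that Lemma 3.4 gives solutions in cases that are not covered by [18] or by Remark 3.2.

**Example 3.7.** Let $n=5$, $d=3$ and $p(x)=x_3(x_1^2+x_2^2-x_3^2)$. On $\mathbb S$ we have $p=x_3(1-2x_3^2)$, so $\Omega$ is the disjoint union of a band and a cap. Hence $(F_0,G_{p,3})$ has the HS property. For $p(x)=x_3$, the third component of $G_{p,3}$ is $-\|x\|^2-2x_3^2\le0$, and the property fails on a singleton. Both pairs are regular on compact sets. Both quadratic maps have Brouwer degree zero, since they are even maps in odd dimension.

**Corollary 3.8.** *Let $n\ge10$, and let $B$ be any computable function from rational tensors to $\mathbb N$. There is an index $e$ such that GPVI$(F_0,G_e,K)$ is solvable on every nonempty polytope with at most $B(\mathcal B_e)$ vertices, but is unsolvable on some nonempty polytope.*

*Proof.* Solvability on all polytopes with at most $B(\mathcal B_e)$ vertices is a first-order sentence that can be computed from $e$. If the corollary were false, this sentence would be equivalent to the HS property, by the proof of Theorem 3.3(ii). Proposition 2.1 would then decide the halting problem. □

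### 3.3 The case of an arbitrary leading tensor

Without regularity, polytopes no longer suffice as test sets.

**Theorem 3.9.** *There is $n_0$ with the following property. For each $n\ge n_0$ there are rational polynomial maps $F_e,G_e:\mathbb R^n\to\mathbb R^n$, of degrees at most $20$ and $15$ and with coefficients polynomial in $e\in\mathbb N$, such that:*

(i) *$(F_e,G_e)$ has the HS property if and only if the tree $T_e$ has no infinite path;*

(ii) *if $K$ is nonempty, compact and convex and $\mathrm{SOL}(F_e,G_e,K)=\emptyset$, then $K$ is not semialgebraic, and an infinite path of $T_e$ can be computed from the set $K\cap\mathbb Q^n$.*

*Moreover, for $n\ge n_0$, the set of rational pairs on $\mathbb R^n$ with the HS property is $\Pi^1_1$-complete, with or without these degree bounds.*

We say that a nonempty compact convex set $C\subset\mathbb R^k$ *avoids* a set $S\subset\mathbb R^k\times\mathbb R^k$ if there is no $(u,\xi)\in S$ with $u\in C$ and $\xi\in\mathcal N_C(u)$. The first lemma shows that unsolvability of a GPVI can express every semialgebraic constraint of this kind.

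**Lemma 3.10.** *Let $r\ge k+1\ge2$, let $q\ge0$ be a rational polynomial of degree at most $4$, and let*
$$S=\{(u,\xi)\in\mathbb R^k\times\mathbb R^k:\ q(u,\xi,\eta)=0\text{ for some }\eta\in\mathbb R^{r-k-1}\}.$$
*There are rational maps $F,G$ on $\mathbb R\times\mathbb R^k\times\mathbb R^r$, of degrees at most $20$ and $15$ and with coefficients affine in those of $q$, such that:*

(i) *if $C$ avoids $S$, then $\mathrm{SOL}(F,G,[-25,25]\times C\times\{0\})=\emptyset$;*

(ii) *if $K$ is nonempty, compact and convex and $\mathrm{SOL}(F,G,K)=\emptyset$, then $K\cap\{y_1=0\}=\{0\}\times C\times\{0\}$ for a set $C$ that avoids $S$.*

*Proof.* For $z=(z_1,z_2,z'')\in\mathbb R^r$, put
$$\Theta(z)=\big(z_1z_2-1,\ \ z_2-(z_1z_2-1)z_1^2-\|z''\|^2z_1^4,\ \ z''\big).$$
This is a variant of the polynomial parametrizations of punctured spaces in [5]. The equation $\Theta(z)=(a,b,w)$ is equivalent to
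$$z''=w,\qquad z_2=b+az_1^2+\|w\|^2z_1^4,\qquad\|w\|^2z_1^5+az_1^3+bz_1=a+1 .$$
The last equation has odd degree if $(a,b,w)\ne0$, and reads $0=1$ otherwise. Hence $\Theta(\mathbb R^r)=\mathbb R^r\setminus\{0\}$.

Write $x=(t,u,z)$, and split the same vector $z$ as $(\lambda,\xi,\eta)\in\mathbb R\times\mathbb R^k\times\mathbb R^{r-k-1}$. Define
$$g=t(t^2-1)(t^2-4),\qquad\rho=(t-1)^2+t^2q(u,\xi,\eta),\qquad H=\Theta(z)+t(t-1)\|z\|^6z,$$
$$G(x)=(g,\ u,\ \rho H),\qquad F(x)=t\rho\,(1,0,0)-t\|H\|^2(\lambda,\xi,0).$$
The degree bounds follow from $\deg\rho\le6$ and $\deg H=9$.

(i) Suppose that $x$ is a solution. Then $u\in C$ and $\rho H=0$.

If $\rho=0$, then $t=1$ and $q(u,\xi,\eta)=0$. So $(u,\xi)\in S$ and $H=\Theta(z)\ne0$. The vector $-F(x)=\|H\|^2(\lambda,\xi,0)$ is normal to the product set at $G(x)$. Hence $\xi\in\mathcal N_C(u)$, a contradiction.

If $\rho>0$, then $H=0$. So $t\ne0$ and $F(x)=t\rho\,(1,0,0)$. The variational inequality forces $g(t)=-25$ if $t>0$, and $g(t)=25$ if $t<0$. Both are impossible, since $|g|\le24$ on $[-2,2]$ and $g(t)$ has the sign of $t$ for $|t|>2$.

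(ii) Write points of $K$ as $y=(y_1,u,v)$. We first show that $y_1$ takes both signs on $K$.

Suppose that $y_1\ge0$ on $K$. Let $\tau:[0,\infty)\to[2,\infty)$ be the inverse of $g|_{[2,\infty)}$. For $y\in K$ and $z\in\mathbb R^r$, put $x=(\tau(y_1),u,z)$. Since $|t|\ge2$, we have $\rho\ge1$ and $t(t-1)\ge2$. As $\deg\Theta=6$, there is $R>0$ such that
$$\langle\rho H-v,z\rangle>0\quad\text{whenever }y\in K\text{ and }\|z\|=R .\tag{3.5}$$
Apply the classical Hartman–Stampacchia theorem to the continuous map $(y,z)\mapsto(F(x),\rho H-v)$ on $K\times\{\|z\|\le R\}$. It gives $(y,z)$ with $-F(x)\in\mathcal N_K(y)$ and
$$\langle\rho H-v,\tilde z-z\rangle\ge0\quad\text{for all }\|\tilde z\|\le R .$$
Taking $\tilde z=0$ and using (3.5), we get $\|z\|<R$. Therefore $\rho H=v$, so $G(x)=y$ and $x$ is a solution, a contradiction. The case where $y_1\le0$ on $K$ is excluded in the same way, using $g|_{(-\infty,-2]}$.

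Thus the hyperplane $\{y_1=0\}$ meets the relative interior of $K$. Suppose that $(0,u,v)\in K$ with $v\ne0$. Choose $z$ with $\Theta(z)=v$. Then $G(0,u,z)=(0,u,v)$ and $F(0,u,z)=0$, so we have a solution. Hence the slice $K_0=K\cap\{y_1=0\}$ has the form $\{0\}\times C\times\{0\}$.

Finally, suppose that $(u,\xi)\in S$, $u\in C$ and $\xi\in\mathcal N_C(u)$. Put $y=(0,u,0)$. By [21, Corollary 23.8.1],
$$(0,\xi,0)\in\mathcal N_{K_0}(y)=\mathcal N_K(y)+\mathbb R(1,0,0).$$
So $(\lambda,\xi,0)\in\mathcal N_K(y)$ for some $\lambda$. Choose $\eta$ with $q(u,\xi,\eta)=0$, and let $x=(1,u,(\lambda,\xi,\eta))$. Then $\rho=0$, $G(x)=y$ and $-F(x)=\|H\|^2(\lambda,\xi,0)\in\mathcal N_K(y)$. This is again a solution. Hence $C$ avoids $S$. □

The second lemma represents continuous functions by convex sets. Let $Q=[0,1]\times[-1,1]^2$ and $j\ge1$. Let $\mu:\mathbb R^3\to\mathbb R^k$ list all monomials of degrees $1,\dots,2j$.

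**Lemma 3.11.** *To each set $E\subset Q^j$ one can associate a set $S(E)\subset\mathbb R^k\times\mathbb R^k$, defined from $E$ by a fixed first-order formula with rational coefficients, such that:*

(i) *if $C$ avoids $S(E)$, then $\{s\in Q:\mu(s)\in C\}$ is the graph of a continuous map $w:[0,1]\to[-1,1]^2$ with $(\operatorname{graph}w)^j\cap E=\emptyset$;*

(ii) *for every continuous $w:[0,1]\to[-1,1]^2$ with $(\operatorname{graph}w)^j\cap E=\emptyset$, the set $C=\operatorname{conv}\mu(\operatorname{graph}w)$ avoids $S(E)$.*

*Proof.* For $u\in\mathbb R^k$, let $L_u$ be the linear functional on polynomials of degree at most $2j$ in $s=(s_1,s_2,s_3)$ that sends $1$ to $1$ and each other monomial to the corresponding coordinate of $u$. For $a\in[0,1]$, put $\ell_a(u)=L_u((s_1-a)^2)$. This is an affine function of $u$, and it is nonnegative on $D=\operatorname{conv}\mu(Q)$. Let
$$Z_1=\mathbb R^k\setminus D,\qquad Z_2=\{u\in D\setminus\mu(Q):\ \ell_a(u)=0\text{ for some }a\in[0,1]\},$$
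$$Z_3=\Big\{\frac1j\sum_{i=1}^j\mu(s^i):\ (s^1,\dots,s^j)\in E\Big\},$$
$$S(E)=\big((Z_1\cup Z_2\cup Z_3)\times\{0\}\big)\ \cup\ \{(u,-\nabla\ell_a):\ a\in[0,1],\ \ell_a(u)>0\}.$$
A set $C$ avoids $S(E)$ exactly when it misses $Z_1\cup Z_2\cup Z_3$ and $\min_C\ell_a\le0$ for all $a\in[0,1]$.

(i) We have $C\subset D$, so $\min_C\ell_a=0$. Since $C$ misses $Z_2$, each minimizer is of the form $\mu(s)$ with $s\in Q$ and $s_1=a$. Suppose that there are two distinct minimizers. Their midpoint $u$ is a minimizer, and $L_u(\|\cdot-s\|^2)>0$ for every $s$. So $u\notin\mu(Q)$, a contradiction.

Thus $\{s\in Q:\mu(s)\in C\}$ is the graph of a map $w$ on $[0,1]$. The graph is compact, so $w$ is continuous. Since $C$ is convex and misses $Z_3$, no $j$-tuple of graph points lies in $E$.

(ii) Clearly $C\subset D$ and $\min_C\ell_a=0$. For $u\in C$, the functional $L_u$ is integration against a finitely supported probability measure on the graph. If $\ell_a(u)=0$, this measure is the point mass at $(a,w(a))$. So $u\notin Z_2$.

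Suppose that $u=\frac1j\sum_i\mu(s^i)$. Then $L_u$ vanishes on $\prod_i\|s-s^i\|^2$, so the measure is supported in $\{s^1,\dots,s^j\}$. For each $i$, $L_u$ is positive on $\prod_{h:\,s^h\ne s^i}\|s-s^h\|^2$, so the measure has an atom at $s^i$. Hence all the points $s^i$ lie on the graph, and $(s^1,\dots,s^j)\notin E$. So $u\notin Z_3$. □

*Proof of Theorem 3.9.* Fix a computable bijective coding of finite sequences by positive integers. Let $R(e,i,a,b)$ be the decidable relation "$a$ and $b$ code nodes of $T_e$ of lengths $i$ and $i+1$, and the second extends the first". By Proposition 2.5, there is an integer polynomial $P$ such that $R(e,i,a,b)$ fails exactly when $P(e,i,a,b,c_1,\dots,c_\nu)=0$ for some positive integers $c_1,\dots,c_\nu$.

Call a continuous map $w=(w_1,w_2):[0,1]\to[-1,1]^2$ *$e$-good* if it satisfies the following conditions.

(a) $w_1(1)=0$; $w_1(1/t)\ne0$ for $1<t<2$; and, for $t\ge1$, $w_1(1/t)=0$ if and only if $w_1(1/(t+1))=0$.

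(b) If $s>0$ and $w_1(s)=0$, then $w_2(s)>0$ and $w_1(w_2(s))=0$.

(c) If $t,c_1,\dots,c_\nu\ge1$ and $w_1$ vanishes at their reciprocals, then
$$P\Big(e,\ t,\ \frac1{w_2(1/t)},\ \frac1{w_2(1/(t+1))},\ c_1,\dots,c_\nu\Big)\ne0 .$$

Condition (a) says that the positive zeros of $w_1$ are exactly $1,\frac12,\frac13,\dots$. Condition (b) then says that each $a_i=1/w_2(1/i)$ is a positive integer. Condition (c) says that $R(e,i,a_i,a_{i+1})$ holds for all $i\ge1$. So an $e$-good map determines an infinite path of $T_e$.

Conversely, given an infinite path, let $a_i$ code its initial segment of length $i$. These codes are distinct, so $a_i\to\infty$. Put $w(0)=0$ and $w_1(s)=s\sin(\pi/s)$, and let $w_2$ interpolate the values $w_2(1/i)=1/a_i$ linearly. This map is continuous and $e$-good.

A violation of (a), (b) or (c) is a semialgebraic condition on $e$ and at most $j=\nu+2$ points of the graph. Hence there are sets $E_e\subset Q^j$, semialgebraic over $\mathbb Q$ jointly with the parameter $e$, such that a continuous $w$ is $e$-good exactly when $(\operatorname{graph}w)^j\cap E_e=\emptyset$.

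The set $\{(e,u,\xi):(u,\xi)\in S(E_e)\}$, with $e$ regarded as a real variable, is therefore semialgebraic over $\mathbb Q$. After introducing new variables for inequalities and for products, it becomes the projection of the zero set of finitely many rational polynomials of degree at most $2$. Let $q(e,u,\xi,\eta)$ be the sum of their squares. Adding unused variables to $\eta$, we can give $n=1+k+r$ any sufficiently large value. Let $F_e,G_e$ be the maps of Lemma 3.10 for $q(e,\cdot)$. Assertion (i) follows from Lemmas 3.10 and 3.11.

For (ii), let $\mathrm{SOL}(F_e,G_e,K)=\emptyset$. By the same lemmas,
$$\{s\in Q:\ (0,\mu(s),0)\in K\}$$
is the graph of an $e$-good map $w$. Since $w_1$ has infinitely many isolated zeros, $K$ is not semialgebraic. Moreover, $a_i$ is the unique positive integer $a$ for which the rational point $(0,\mu(1/i,0,1/a),0)$ lies in $K$. So a path can be computed from $K\cap\mathbb Q^n$.

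By (i) and Proposition 2.4, the HS property is $\Pi^1_1$-hard. It remains to show that it is $\Pi^1_1$. The nonempty compact convex sets are exactly the closed convex hulls $K$ of bounded sequences $\{y^i\}$. By compactness, $\mathrm{SOL}(F,G,K)\ne\emptyset$ if and only if there is $R\in\mathbb N$ such that, for every integer $h\ge1$, some $x\in\mathbb Q^n$ and some finite rational convex combination $y$ of the points $y^i$ satisfy
$$\|x\|\le R,\qquad\|G(x)-y\|<1/h,\qquad\langle F(x),y^i-G(x)\rangle>-1/h\quad(i\le h).$$
This statement is arithmetical in a code for $\{y^i\}$, and the HS property asserts it for every bounded sequence. □

**Corollary 3.12.** *Let $n\ge n_0$.*

(i) *There is a rational pair $(F,G)$ on $\mathbb R^n$, with $\deg F\le20$ and $\deg G\le15$, that does not have the HS property, although GPVI$(F,G,K)$ is solvable for every nonempty compact convex $K$ that is semialgebraic or has a hyperarithmetical set of rational points.*

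(ii) *In the space of real pairs on $\mathbb R^n$ with these degree bounds, the pairs with the HS property do not form a semialgebraic set.*

*Proof.* For (i), apply Theorem 3.9 to a tree that has an infinite path but no hyperarithmetical one. For (ii), recall that the coefficients of $(F_e,G_e)$ are polynomial in $e$. If the set were semialgebraic, the set of $e\in\mathbb N$ for which $(F_e,G_e)$ has the HS property would be finite or cofinite. This contradicts Theorem 3.9(i). □

**Remark 3.13.** Positivity of Z-eigenvalues, positive definiteness and regularity on compact sets are decidable conditions on rational tensors. By Theorem 3.3(i), no recursively enumerable list of decidable sufficient conditions covers all the regular pairs $(F_0,G_e)$ that have the HS property.

The orders $l_e$ in Theorem 3.3 are not bounded by our construction. We make no claim for regular problems of a fixed odd order, or for $n\le9$. The number $n_0$ depends on the polynomial $P$, and we have not estimated it.

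## Conclusion

We have shown how far the Hartman–Stampacchia type theorem of [18] can be extended as a criterion on the pair $(F,G)$. When the leading tensor of $G$ has no zero Z-eigenvalue and $n\ge10$, its conclusion is a $\Pi^0_1$-complete property (Theorem 3.3), and there is no computable bound on the number of vertices of the polytopes needed to refute it (Corollary 3.8). For arbitrary leading tensors in large fixed dimension, it is $\Pi^1_1$-complete even in bounded degree (Theorem 3.9), and semialgebraic test sets do not suffice (Corollary 3.12).
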